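# Data-driven moving horizon estimation up to the exact outlier threshold for linear discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies state estimation for controllable and detectable linear systems without process noise, when at most $n_o$ of any $L$ consecutive output samples are corrupted at arbitrary times and by arbitrary amounts. From persistently exciting offline input–state–output data, we construct a moving horizon estimator that computes its rejection threshold online. Suppose that $2n_o<d_L$, where $d_L$ is an explicit index of the system. Then, for suitable weights and a suitable horizon, possibly longer than $L$, the error converges exponentially from every initial prior, up to terms due to online and offline noise. If $2n_o\ge d_L$, no causal estimator is asymptotically stable, even one that knows the model. With exact offline data, the asymptotic noise gain is at most twice the best possible gain, plus an arbitrarily small constant. For outlier fractions bounded away from the threshold, we also determine the exponential growth rate of the best gain in $n_o$.

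## 1 Introduction

Moving horizon estimation (MHE) reconstructs the state of a constrained system by optimizing over recent measurements [1,2]. Wolff, Lopez and Müller [3] showed that the model in this optimization can be replaced by Hankel matrices of offline data, using the fundamental lemma of Willems et al. [4]. Their cost is quadratic, so one gross measurement error can displace the estimate arbitrarily far.

Earlier work on such errors follows two lines. The first modifies the estimator, by leaving out one sample at a time [5], saturating the output injection [6], or using a robust loss [7]. Resilience bounds are available for batch estimation [8], as are recovery conditions for a finite trajectory represented by data [9].

The second line asks which corruptions can be tolerated at all. For attacks on a fixed set of sensors, the answer is sparse observability [10,11]. For lost samples, whose times are known, Jungers, Kundu and Heemels [12] used Skolem's theorem to decide observability and detectability under automaton constraints. Park and Sahai [13] found the critical probability of random losses in terms of eigenvalues whose ratios are roots of unity.

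The closest result is due to Yao, Huang, Li and Yin [14]. They equip the scheme of [3] with a truncated-quadratic loss and bound its error under $n_o$ outliers of arbitrary size per horizon $L$. The bound requires an accurate initial prior, a truncation threshold matched to the prior error and the noise level, and a global solution of a nonconvex problem. It does not give exponential stability.

In this paper, we keep the setting of [14] but make the threshold a decision variable. The contributions are as follows.

1. We prove global exponential stability, up to noise terms, whenever $2n_o<d_L$, and we show that this condition is necessary for any stable estimator. For systems with an unstable eigenvalue, the hypotheses of [14] force $6n_o<d_L$.
2. With exact offline data, we attain the optimal asymptotic noise gain up to a factor of two and an arbitrarily small additive constant. One tuning achieves this for every actual outlier count up to $n_o$.
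3. For outlier fractions bounded away from the threshold, we show that the optimal gain is $\kappa^{2n_o+o(n_o)}$ with an explicit $\kappa$. If the spectral radius is one, the gain is bounded independently of $n_o$.
4. For convex state constraints, we replace global nonconvex optimization by $O(T^n)$ convex programs, where $T$ is the horizon and $n$ is the state dimension. The factor of two then becomes $4n+4$.

Several ingredients are borrowed. The comparison with the true trajectory follows [3], and contraction over one horizon is standard in MHE [2]. Minimizing a residual quantile and searching over small subsets go back to Rousseeuw [15]. The doubling of the outlier count is the usual relation between errors and erasures [10,11], and the factor of two in the gain is familiar from optimal recovery [16]. The periodic obstructions below are those of [12,13], and $\kappa$ also governs the critical probability in [13].

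Section 2 states the problem. Section 3 presents the estimator and its analysis, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Preliminaries and problem formulation

### 2.1 Notation

We write $\mathbb Z_{[a,b]}$ for the integers from $a$ to $b$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\dagger$ for the pseudoinverse. The vector $x_{[a,b]}$ stacks $x_a,\dots,x_b$. The Hankel matrix $H_t(x_{[0,N-1]})$ has the columns $x_{[i,i+t-1]}$, $i=0,\dots,N-t$. A maximum over the empty set is zero. An eigenvalue is *unstable* if its modulus is at least one.

For $E\subset\mathbb Z$, the largest number of points in a window of length $L$ is
$$w_L(E):=\max_{i\in\mathbb Z}|E\cap\mathbb Z_{[i,i+L-1]}|.$$

### 2.2 Linear system and its data-based representation

We consider
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad x_k\in\mathbb R^n. \tag{1}$$

**Assumption 1.** $(A,B)$ is controllable and $(A,C)$ is detectable.

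An input sequence is *persistently exciting of order $t$* if its Hankel matrix of depth $t$ has full row rank.

**Lemma 1 ([4]).** *Let $(u^{\rm off},x^{\rm off})$ be a trajectory of the controllable system (1), with $u^{\rm off}_{[0,N-1]}$ persistently exciting of order $T+n$. Then, for $1\le t\le T$, the following matrix has full row rank:*
$$\Phi_t:=\begin{bmatrix}H_t(u^{\rm off}_{[0,N-1]})\\ H_1(x^{\rm off}_{[0,N-t]})\end{bmatrix}.$$

By linearity, combinations of segments of the offline trajectory are trajectories of (1). By Lemma 1, every trajectory of length at most $T$ arises in this way.

We also need a bound on the zeros of linear recurrences.

**Lemma 2 (Schmidt [17]).** *For each $n$ there is an integer $Z(n)$ with the following property. Let $\alpha_i$ be distinct nonzero complex numbers, no ratio of two of which is a root of unity. Let $P_i$ be nonzero polynomials with $1\le\sum_i(1+\deg P_i)\le n$. Then $\sum_iP_i(j)\alpha_i^j=0$ has at most $Z(n)$ integer solutions $j$.*

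If all $\alpha_i$ are positive, Rolle's theorem gives the bound $\sum_i(1+\deg P_i)-1$ instead.

### 2.3 Problem formulation

**Offline phase.** We record $u^{\rm off}_{[0,N-1]}$ exactly, together with measurements $\tilde y^{\rm off}_{[0,N-1]}$ and $\tilde x^{\rm off}_{[0,N]}$. Each measurement error has norm at most a known $\bar\epsilon^{\rm off}\ge0$. Put $\bar H:=\sqrt N\bar\epsilon^{\rm off}$.

**Assumption 2.** The offline input is persistently exciting of order $T+n$, where $T$ is the estimation horizon.

**Online phase.** We observe $u_k$ and
$$\tilde y_k=y_k+\epsilon_k+o_k, \tag{2}$$
where $\epsilon_k$ is noise of unknown size and $o_k$ is an outlier. Let $\Gamma^o:=\{k:o_k\ne0\}$.

**Assumption 3.** The online state remains in a known closed set $\mathbb X$, and $w_L(\Gamma^o)\le n_o$ for known $L$ and $n_o$.

This is the outlier model of [14], once outliers that respect the noise bound are counted as noise.

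**Problem 1.** Given the offline data, an arbitrary prior $\bar x_0$, and the online data before time $k$, compute $\bar x_k$ so that $e_k:=\|x_k-\bar x_k\|$ decays up to noise terms, whatever the outliers are. Determine when this is possible and how small the noise gain can be.

## 3 Data-driven MHE with an online threshold

### 3.1 Formulation of the estimator

Fix $T\ge1$, $\mu>0$ and $\nu\in(0,1]$. At time $k\ge1$, put $t:=\min\{T,k\}$ and $l:=k-t$. The estimator solves
$$\min_{s,\,g,\,\hat x,\,\sigma^x,\,\sigma^y}\ s \tag{3a}$$
subject to
$$\begin{bmatrix}H_t(u^{\rm off}_{[0,N-1]})\\H_t(\tilde y^{\rm off}_{[0,N-1]})\\H_{t+1}(\tilde x^{\rm off}_{[0,N]})\end{bmatrix}g=\begin{bmatrix}u_{[l,k-1]}\\ \tilde y_{[l,k-1]}-\sigma^y_{[l,k-1]}\\ \hat x_{[l,k]}+\sigma^x_{[l,k]}\end{bmatrix},\qquad \hat x_j\in\mathbb X\quad(l\le j\le k), \tag{3b}$$
$$\mu\|\hat x_l-\bar x_l\|\le s,\qquad \bar H\|g\|\le\nu s,\qquad\|\sigma^x_j\|\le\nu s\quad(l\le j\le k), \tag{3c}$$
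$$w_L\big(\{j\in\mathbb Z_{[l,k-1]}:\|\sigma^y_j\|>s\}\big)\le n_o. \tag{3d}$$

Thus $s$ is the smallest threshold at which the rejected samples form an admissible outlier pattern. A poor prior enlarges $s$, so it cannot cause all measurements to be rejected.

Let $s^*_k$ be the optimal value. For $\omega\ge1$, an *$\omega$-solution* is a feasible point with $s\le\omega s_k^*$. The estimator takes any $\omega$-solution and sets $\bar x_k:=\hat x_k$.

For the analysis, let $x^g_j$ and $y^g_j$ be the state and output that the noise-free Hankel matrices assign to $g$. Under (3b), they form a trajectory of (1) with the online input, and
$$\sigma^x_j=x_j^g+\Delta^x_jg-\hat x_j,\qquad \sigma^y_j=\tilde y_j-y^g_j-\Delta^y_jg. \tag{4}$$
Here $\Delta^x_j$ and $\Delta^y_j$ are block rows of the Hankel matrices of the offline errors. Each has at most $N$ columns, so its norm is at most $\bar H$.

**Proposition 1.** *Under Assumptions 1–3, the minimum in (3) is attained, and the following hold.*

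*(i) For each $I\subset\mathbb Z_{[l,k-1]}$ with $|I|\le n$, solve (3) with (3d) replaced by $\|\sigma_j^y\|\le s$ for $j\in I$. Then increase $s$, if necessary, to the least value at which (3d) holds. The resulting point with the smallest $s$ is a $(4n+3)$-solution. These $O(T^n)$ programs are convex if $\mathbb X$ is convex.*

*(ii) Let $T=L$, and consider the truncated-quadratic cost*
$$J_{\bar l}:=\mu^2\|\hat x_l-\bar x_l\|^2+\nu^{-2}\big(\|\sigma^x_{[l,k]}\|^2+\bar H^2\|g\|^2\big)+\sum_{j=l}^{k-1}\min\{\|\sigma_j^y\|^2,\bar l\}.$$
*Call $\bar l>0$ accepted if some point satisfying (3b) has $J_{\bar l}<(n_o+1)\bar l$. If $\bar l$ is accepted and $\bar l/2$ is not, then that point, with $s=\sqrt{(n_o+1)\bar l}$, is an $\omega$-solution for $\omega=\sqrt{(4L+6)(n_o+1)}$. Such an $\bar l$ exists whenever $s_k^*>0$.*

The proof is in Appendix A. Part (ii) shows that the results below also cover a cost of the type used in [14], provided that its threshold is updated online.

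### 3.2 Stability analysis

Let $p$ be the least positive integer such that $(\lambda/\lambda')^p=1$ whenever the ratio of two nonzero eigenvalues $\lambda,\lambda'$ of $A$ is a root of unity. For an eigenvalue $\alpha$ of $A^p$, let $\Pi_\alpha$ be its spectral projector. Put
$$\Pi_u:=\sum_{|\alpha|\ge1}\Pi_\alpha,\qquad \Pi_s:=I-\Pi_u.$$
Both are real and commute with $A$. For $z\in\mathbb C^n$, define
$$\Sigma(z):=\{j\ge0:CA^jz\ne0\},\qquad Y_{T,E}(z):=\max_{j\in\mathbb Z_{[0,T-1]}\setminus E}\|CA^jz\|.$$

Let $\mathcal V$ be the set of complex eigenvectors of $A^p$ with unstable eigenvalues. For $v\in\mathcal V$ with eigenvalue $\alpha$, put $r(v):=|\alpha|^{1/p}$. The set $\Sigma(v)$ is $p$-periodic, and its density $\delta(v)$ is positive by detectability. Define
$$d_L:=\min_{v\in\mathcal V}w_L(\Sigma(v)),\qquad\delta:=\min_{v\in\mathcal V}\delta(v),\qquad\kappa:=\max_{v\in\mathcal V}r(v)^{1/\delta(v)}. \tag{5}$$
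Each extremum ranges over finitely many values. If $\mathcal V$ is empty, set $d_L=\infty$ and $\delta=\kappa=1$. Otherwise, averaging over a period and using periodicity give $\delta L\le d_L\le\delta p\lceil L/p\rceil$.

**Remark 1.** The inequality $m<d_L$ is a finite rank test. For every $p$-periodic set $E$ with $w_L(E)\le m$ and every unstable eigenvalue $\alpha$ of $A^p$, the matrix stacking $A^p-\alpha I$ and $CA^j$, $j\in\mathbb Z_{[0,p-1]}\setminus E$, must have full column rank.

Suppose that $A$ has unstable eigenvalues and that no ratio of two distinct ones is a root of unity. Then every $v\in\mathcal V$ is an eigenvector of $A$, so $\Sigma(v)=\mathbb Z_{\ge0}$. Hence $d_L=L$, $\delta=1$, and $\kappa$ is the spectral radius, in any state dimension.

The next result shows that cancellation between modes with different eigenvalues of $A^p$ hides a mode at only boundedly many times.

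**Proposition 2.** *There is an integer $M\le p(n+Z(n))$ with the following property. If $z\in\mathbb C^n$, $\alpha\neq0$ and $\Pi_\alpha z\ne0$, then some eigenvector $v$ of $A^p$ with eigenvalue $\alpha$ satisfies $|\Sigma(v)\setminus\Sigma(z)|\le M$. If the nonzero eigenvalues of $A^p$ are positive, $M=p(n-1)$ suffices.*

**Definition 1.** Numbers $a,b\ge0$ form a *$(T,m)$-pair* if
$$\|A^Tz\|\le a\|z\|+bY_{T,E}(z)\qquad\text{for all }z\in\mathbb R^n\text{ and all }E\text{ with }w_L(E)\le m. \tag{6}$$

We measure the unavoidable amplification of noise by
$$b_T(m):=\sup\{\|A^Tz\|:z\in\Pi_u\mathbb R^n,\ w_L(E)\le m,\ Y_{T,E}(z)\le1\},\qquad\gamma^*(m):=\inf_Tb_T(m). \tag{7}$$
Replacing $z$ by $Az$ and shifting $E$ shows that $b_T(m)$ is nonincreasing in $T$.

**Proposition 3.** *Let Assumption 1 hold, let $m<d_L$, and put $T_0:=(M+1)p\lceil L/p\rceil+p-1$.*

*(i) Suppose that $T\ge T_0$, or that $T=L$ and $m<\delta p\lfloor L/p\rfloor-M$. Then there is $c_0>0$ such that*
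$$\|\Pi_uz\|\le c_0Y_{T,E}(z)\qquad\text{whenever }w_L(E)\le m. \tag{8}$$
*In particular, $b_T(m)<\infty$, and $(\|A^T\Pi_s\|,\,c_0\|A^T\|)$ is a $(T,m)$-pair.*

*(ii) For each $T_1\ge T_0$, there are numbers $a_T\to0$ such that $(a_T,b_{T_1}(m))$ is a $(T,m)$-pair for all $T\ge T_1$.*

Both propositions are proved in Appendix B.

Define the noise level over the current horizon by $\zeta_0:=0$ and
$$\zeta_k:=\max_{l\le j<k}\|\epsilon_j\|+\frac{\bar H}{\nu}\|g_k^\circ\|,\qquad g^\circ_k:=\Phi_t^\dagger\begin{bmatrix}u_{[l,k-1]}\\x_l\end{bmatrix}. \tag{9}$$
The second term vanishes for exact offline data. It is bounded if the online trajectory is bounded, as is assumed in [14].

**Theorem 1.** *Let Assumptions 1–3 hold, with $w_L(\Gamma^o)\le q\le n_o$. Let $(a,b)$ be a $(T,n_o+q)$-pair, and put*
$$\chi:=a/\mu+2\nu(1+a)+(1+\nu)b,\qquad\theta:=a+\omega\mu\chi,\qquad\gamma:=b+\omega\chi.$$
*Then any sequence of $\omega$-solutions of (3) satisfies*
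$$e_k\le\theta e_{k-T}+\gamma\zeta_k\qquad(k\ge T). \tag{10}$$
*Moreover, there is a constant $c$, depending only on $A,T,\mu,\nu,\omega$, such that for $k=iT+\iota$ with $0\le\iota<T$,*
$$e_k\le c\,\theta^i(e_0+\zeta_\iota)+\gamma\sum_{j=0}^{i-1}\theta^j\zeta_{k-jT}. \tag{11}$$
*If $(1+\omega)a<1$, then $\theta<1$ for all sufficiently small $\mu$.*

The proof is in Appendix C. When $\theta<1$, the error tends to zero if $\zeta_k$ does, even though outliers keep occurring. The next theorem is the main result.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) Suppose that $2n_o<d_L$. For every $\omega\ge1$ and $\xi>0$, there are $T,\mu,\nu,c$, depending only on $A,C,L,n_o,\omega,\xi$, with the following property. Under Assumptions 2 and 3, for every prior and every $q\le n_o$ with $w_L(\Gamma^o)\le q$, any sequence of $\omega$-solutions of (3) satisfies*
$$e_k\le c\,2^{-k/T}(e_0+\bar\zeta)+\big[(1+\omega)\gamma^*(n_o+q)+\xi\big]\bar\zeta,\qquad\bar\zeta:=\sup_j\zeta_j. \tag{12}$$

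*(ii) Consider any estimator given by maps $(\bar x_0,u_{[0,k-1]},\tilde y_{[0,k-1]})\mapsto\bar x_k$, which may depend on $A,B,C,D$. Suppose that there are $\beta\in\mathcal{KL}$ and finite $\gamma_0,\dots,\gamma_{n_o}\ge0$ such that*
$$e_k\le\beta(e_0+\bar\epsilon,k)+\gamma_q\bar\epsilon,\qquad\bar\epsilon:=\sup_j\|\epsilon_j\|, \tag{13}$$
*whenever $q\le n_o$, $w_L(\Gamma^o)\le q$, $\bar x_0=0$, and the state and input remain in a fixed neighborhood of the origin. Then $2n_o<d_L$, and $\gamma_q\ge\gamma^*(n_o+q)$ for every $q\le n_o$.*

The proof is in Appendix D. For exact offline data, $\bar\zeta=\bar\epsilon$, so (12) has the form (13). With $\omega=1$, one tuning therefore gives a gain of at most twice the optimum, plus $\xi$, for all $q$ simultaneously. Part (ii) uses only small trajectories, so a state constraint with the origin in its interior does not move the threshold.

We next evaluate the optimal gain.

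**Theorem 3.** *Let Assumption 1 hold, and let $A$ have an unstable eigenvalue. Fix $\delta'\in(0,\delta)$ and $\kappa'>\kappa$. If $\kappa=1$, the choice $\kappa'=1$ is also allowed. There are $c\ge1$ and $L_0$, depending only on $A,C,\delta',\kappa'$, such that for all $L\ge L_0$ and $m\le\delta'L$,*
$$c^{-1}\kappa^m\le\gamma^*(m)\le c(\kappa')^m, \tag{14}$$
*and $(\|A^L\Pi_s\|,\,c(\kappa')^m)$ is an $(L,m)$-pair.*

The proof is in Appendix E. It follows that, away from the threshold, the horizon need not exceed the outlier window.

**Corollary 1.** *In the setting of Theorem 3, let $L\ge L_0$, $2n_o\le\delta'L$ and $4(1+\omega)\|A^L\Pi_s\|\le1$. Put $b:=c(\kappa')^{2n_o}$, and choose $T=L$, $\nu=1$ and $\mu=1/(8\omega(2+b))$. Under Assumptions 2 and 3, the bounds (10) and (11) hold with $\theta\le1/2$ and $\gamma\le5\omega(2+b)$.*

*Proof.* Apply Theorem 1 with $q=n_o$ and $a=\|A^L\Pi_s\|$. Then
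$$\theta=(1+\omega)a+2\omega\mu(1+a+b)\le\tfrac12,$$
$$\gamma=b+8\omega^2a(2+b)+2\omega(1+a+b)\le5\omega(2+b).\qquad\square$$

Since $\|A^L\Pi_s\|$ decays exponentially, both choices of $\omega$ in Proposition 1 are covered for large $L$.

**Remark 2.** Known bounds on $Z(n)$ are very large, but they are rarely needed. For distinct $j_1,\dots,j_n$, the determinant of the first rows of $CA^{j_1},\dots,CA^{j_n}$ is a polynomial in $(A,C)$. It is nonzero when $A$ is diagonal with distinct positive entries and $C$ is all ones. The discriminant of the characteristic polynomial of each power of $A$ is likewise a nonzero polynomial.

Hence, for Lebesgue-almost every $(A,C)$, we have $p=1$, and $M=n-1$ suffices, so that $T_0=nL$. For such systems, $T=L$ already gives $\theta<1$ for small $\mu$ if $2n_o\le L-n$ and $(1+\omega)\|A^L\Pi_s\|<1$.

Finally, we compare with [14]. That paper uses constants $p_0\ge1$, $p_1\ge0$, $p_2\ge\|C\|$ and $0<\eta<\rho<1$ such that
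$$\|A^tz\|\le p_0\eta^t\|z\|+p_1\sum_{j<t}\eta^{t-j-1}\|CA^jz\|\qquad(t\ge0). \tag{15}$$
Put $\Theta:=1+p_1p_2/\eta$. For fixed weights, its error bound grows at least as fast as $\Theta^{3n_o}$.

**Proposition 4.** *Suppose that the hypotheses of [14, Corollary 1] hold. Then there is an $(L,2n_o)$-pair with $a<1/2$. If $A$ has an unstable eigenvalue, then also $n_o<\delta L/6\le d_L/6$ and $\Theta\ge\kappa/\eta$.*

The proof is in Appendix F. Thus, whenever the result of [14] applies, Theorem 1 gives global exponential stability of (3), up to noise terms, with $\omega=1$ and the same horizon $T=L$. For systems with an unstable eigenvalue, the admissible range of $n_o$ is at least tripled. In the regime of Theorem 3, the growth of at least $(\kappa/\eta)^{3n_o}$ is replaced by the optimal $\kappa^{2n_o+o(n_o)}$.

## 4 Case study

The following examples are evaluated in closed form, without simulation.

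**Scalar system.** Let $x_{k+1}=\lambda x_k+u_k$ and $y_k=x_k$, with $\lambda\ge1$. Here $d_L=L$. If $w_L(E)\le m<L$, one of the last $m+1$ samples lies outside $E$. The worst set $E$ consists of the last $m$ samples. Hence $\gamma^*(m)=\lambda^{m+1}$, and $(0,\lambda^{m+1})$ is an $(L,m)$-pair.

Take $\lambda=1.1$, $L=T=21$ and $n_o=10$, with exact offline data. For $\omega=1$, $\nu=10^{-2}$ and $\mu=10^{-3}$, Theorem 1 gives $\theta<0.0075$ and an asymptotic gain $\gamma/(1-\theta)<15.1$. No estimator has a gain below $1.1^{21}>7.4$, and none is stable for $n_o=11$.

**Oscillator.** Let $A$ be $r\ge1$ times the rotation by $\varphi\in(0,\pi)$, with $B=[0\ \,1]^\top$ and $C=[1\ \,0]$. If $\varphi/\pi$ is irrational, Remark 1 gives $d_L=L$ and $\kappa=r$.

If $\varphi/\pi$ has denominator $p$ in lowest terms, then $A^p=\pm r^pI$, and the rows $C,CA,\dots,CA^{p-1}$ are pairwise independent. Thus $\Sigma(v)$ misses at most one residue class modulo $p$, and some $v$ misses one. Therefore $d_L=L-\lfloor L/p\rfloor$, $\delta=1-1/p$ and $\kappa=r^{p/(p-1)}$. For $L=21$, this gives the following values.

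| $\varphi$ | $d_L$ | $\kappa$ | Largest feasible $n_o$ | Upper limit on $n_o$ under the hypotheses of [14] |
|---|---|---|---|---|
| irrational multiple of $\pi$ | 21 | $r$ | 10 | 3 |
| $\pi/3$ | 14 | $r^{3/2}$ | 6 | 2 |
| $\pi/2$ | 11 | $r^2$ | 5 | 1 |

**Integrator chain.** An observable and controllable chain of integrators has $d_L=L$ and $\kappa=1$. Fix an outlier fraction below $1/2$. For large $L$, Corollary 1 with $\omega=1$ or $\omega=4n+3$ gives a gain bounded independently of $L$ and $n_o$.

## 5 Conclusion

For controllable and detectable linear systems without process noise, stable estimation under $n_o$ arbitrary outliers per $L$ samples is possible exactly when $2n_o<d_L$. A data-driven MHE with an online threshold reaches this limit from every prior. With exact offline data, its asymptotic noise gain can be tuned to at most twice the optimum plus any positive constant.

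The admissible tuning depends on $(A,C)$, although running the estimator requires no model. We have not optimized the transient constant or the effect of offline noise, and the number of convex programs grows exponentially with the state dimension.

# Appendix

We repeatedly use a fact from linear algebra: if $\ker F\subset\ker G$, then $\|Gz\|\le c\|Fz\|$ for some $c$ and all $z$. One constant serves any finite family of such pairs.

## A Proof of Proposition 1

**Step I: Attainment.** Feasibility is shown in Step I of Appendix C. The feasible set is a finite union of closed sets, one for each admissible set of rejected samples.

If $\bar H>0$, a bound on $s$ bounds $g$ and $\sigma^x$, and hence all variables. If $\bar H=0$, the data are exact. Then $g$ can be replaced by $\Phi_t^\dagger[u_{[l,k-1]};\hat x_l+\sigma_l^x]$, which (3c) bounds. In both cases the minimum is attained. The same argument applies to the programs in (i).

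**Step II: Part (i).** Mark a minimizer of (3) by a star, and let $K:=\{j:\|\sigma^{y*}_j\|\le s^*\}$. We use the maximum-volume argument of [18]. Consider the compact set of row vectors
$$\{f^\top CA^{j-l}:j\in K,\ \|f\|\le1\}.$$
Choose from it a basis of its span that has maximal volume. By Cramer's rule, every vector in the set has coordinates in $[-1,1]$ in this basis. The time indices of the basis vectors form a set $I\subset K$ with $|I|\le n$, and
$$\max_{j\in K}\|CA^{j-l}z\|\le n\max_{j\in I}\|CA^{j-l}z\|\qquad\text{for all }z\in\mathbb R^n.$$

The starred point is feasible for the program associated with $I$. A solution of that program, marked by a prime, therefore has $s'\le s^*$. Put $z:=x_l^{g'}-x_l^{g^*}$. By (4) and (3c),
$$\|\sigma_j^{y*}-\sigma_j^{y\prime}-CA^{j-l}z\|\le\bar H\|g'-g^*\|\le2s^*\qquad\text{for all }j.$$
Hence $\|CA^{j-l}z\|\le4s^*$ on $I$, and $\|\sigma_j^{y\prime}\|\le(4n+3)s^*$ on $K$. The complement of $K$ in the horizon is admissible, so the primed point satisfies (3d) with $s=(4n+3)s^*$.

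**Step III: Part (ii).** For $T=L$, constraint (3d) says that at most $n_o$ residuals exceed $s$. A point with $J_{\bar l}<(n_o+1)\bar l=s^2$ satisfies (3c). It has at most $n_o$ residuals of norm at least $\sqrt{\bar l}$, so it also satisfies (3d). In particular, every accepted $\bar l$ is at least $(s^*)^2/(n_o+1)$.

Conversely, a minimizer of (3) has $J_{\bar l}\le(2L+3)(s^*)^2+n_o\bar l$. Thus every $\bar l>(2L+3)(s^*)^2$ is accepted. If $\bar l/2$ is not accepted, then $\bar l\le(4L+6)(s^*)^2$, which gives the stated $\omega$. If $s^*>0$, repeated halving of an accepted threshold reaches such an $\bar l$. $\square$

## B Proofs of Propositions 2 and 3

**Step I: Proposition 2.** Put $F:=A^p$. By the choice of $p$, no ratio of two distinct nonzero eigenvalues of $F$ is a root of unity.

Let $v$ be the last nonzero vector in the sequence $(F-\alpha I)^i\Pi_\alpha z$, $i\ge0$. Then $Fv=\alpha v$. Since $\Pi_\alpha$ is a polynomial in $F$, we have $v=f(F)z$ for some polynomial $f$.

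Fix $i\in\Sigma(v)\cap\mathbb Z_{[0,p-1]}$ and a row $h$ of $C$ with $hA^iv\ne0$. Put $\phi_j:=hA^iF^jz$. The number
$$\alpha^jhA^iv=hA^iF^jf(F)z$$
is nonzero and is a linear combination of $\phi_j,\dots,\phi_{j+\deg f}$. Hence $\phi$ is not eventually zero.

Let $n_0$ be the algebraic multiplicity of zero as an eigenvalue of $F$. For $j\ge n_0$, the Jordan form expresses $\phi_j$ as a sum of the kind in Lemma 2, of order at most $n-n_0$. Thus $\phi$ has at most $n+Z(n)$ zeros. If the nonzero eigenvalues of $F$ are positive, it has at most $n_0+(n-n_0-1)=n-1$ zeros.

Whenever $\phi_j\ne0$, we have $i+pj\in\Sigma(z)$. Summing over the at most $p$ residues $i$ proves Proposition 2.

**Step II: Proposition 3(i).** It suffices to show that $Y_{T,E}(z)=0$ implies $\Pi_uz=0$. Suppose instead that $Y_{T,E}(z)=0$ and $\Pi_\alpha z\ne0$ for an unstable $\alpha$. Take $v$ from Proposition 2. Note that $\Sigma(z)\cap\mathbb Z_{[0,T-1]}\subset E$.

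Let $T\ge T_0$. By periodicity, some window of length $L$ starting in $\mathbb Z_{[0,p-1]}$ contains at least $d_L$ points of $\Sigma(v)$. So does each of its translates by $ip\lceil L/p\rceil$, $i=0,\dots,M$. These $M+1$ windows are disjoint and lie in $\mathbb Z_{[0,T_0-1]}$. One of them avoids $\Sigma(v)\setminus\Sigma(z)$, and hence contains at least $d_L>m$ points of $E$. This is a contradiction.

In the second case, $\mathbb Z_{[0,L-1]}$ contains at least $\delta p\lfloor L/p\rfloor-M>m$ points of $\Sigma(z)$, which is again a contradiction. This proves (8). The stated pair follows from $A^Tz=A^T\Pi_sz+A^T\Pi_uz$.

**Step III: Proposition 3(ii).** By homogeneity and (8), every $z'\in\Pi_u\mathbb R^n$ satisfies
$$\|A^{T_1}z'\|\le b_{T_1}(m)Y_{T_1,E'}(z')\qquad\text{whenever }w_L(E')\le m.$$
Apply this to $z'=A^{T-T_1}\Pi_uz$ and $E'=E-(T-T_1)$. Since $CA^j\Pi_uz=CA^jz-CA^j\Pi_sz$, we obtain (6) with $b=b_{T_1}(m)$ and
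$$a_T:=\|A^T\Pi_s\|+b_{T_1}(m)\sup_{j\ge T-T_1}\|CA^j\Pi_s\|.$$
This tends to zero as $T\to\infty$. $\square$

## C Proof of Theorem 1

Write $\bar\epsilon_k:=\max_{l\le j<k}\|\epsilon_j\|$ and $h_k:=\bar H\|g_k^\circ\|$.

**Step I: A feasible point.** Take $g=g_k^\circ$ and $\hat x_j=x_j$. By Lemma 1, the trajectory assigned to $g$ is the true one. Equation (4) gives $\|\sigma^x_j\|\le h_k$ for all $j$, and $\|\sigma^y_j\|\le\bar\epsilon_k+h_k$ for $j\notin\Gamma^o$. This point is therefore feasible with $s=\max\{\mu e_l,\ h_k/\nu,\ \bar\epsilon_k+h_k\}$. As $\nu\le1$,
$$s_k^*\le\mu e_l+\zeta_k. \tag{C.1}$$

**Step II: The error of a feasible point.** Take an $\omega$-solution and put $z:=x_l-x_l^g$. The two trajectories have the same input, so
$$x_j-x_j^g=A^{j-l}z,\qquad y_j-y_j^g=CA^{j-l}z.$$
By (4) and (3c), $\|\hat x_j-x_j^g\|\le2\nu s$. Hence
$$\|z\|\le e_l+s/\mu+2\nu s,\qquad e_k\le\|A^tz\|+2\nu s. \tag{C.2}$$

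Let $E$ consist of those $j-l$, $l\le j<k$, for which $j\in\Gamma^o$ or $\|\sigma_j^y\|>s$. Then $w_L(E)\le n_o+q$. For the other indices, (2) and (4) give $CA^{j-l}z=\sigma^y_j+\Delta_j^yg-\epsilon_j$. Therefore
$$Y_{t,E}(z)\le\bar\epsilon_k+(1+\nu)s. \tag{C.3}$$

**Step III: Propagation.** For $k\ge T$, combining (6), (C.2) and (C.3) yields
$$e_k\le ae_l+b\bar\epsilon_k+\chi s.$$
Substituting $s\le\omega s_k^*$ and (C.1) proves (10).

For $1\le k<T$, the same calculation with $(\|A^k\|,0)$ in place of $(a,b)$ gives $e_k\le c(e_0+\zeta_k)$. Iterating (10) proves (11). Finally,
$$\theta=(1+\omega)a+\omega\mu\big[2\nu(1+a)+(1+\nu)b\big], \tag{C.4}$$
which proves the last assertion. $\square$

## D Proof of Theorem 2

**Step I: Part (i).** Fix $\vartheta\in(0,1/4]$. Choose $T_1\ge T_0$ such that, for all $q\le n_o$,
$$b_q:=b_{T_1}(n_o+q)\le\gamma^*(n_o+q)+\vartheta.$$
With $\bar b:=\max_qb_q$, put
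$$\nu:=\frac{\vartheta}{4+\bar b},\qquad\mu:=\frac{\vartheta}{\omega(4+2\bar b)}.$$
By Proposition 3(ii), there is $T$ such that, for every $q\le n_o$, the numbers $a:=\min\{\vartheta\mu,\vartheta/(1+\omega)\}$ and $b_q$ form a $(T,n_o+q)$-pair.

Then $\chi\le b_q+2\vartheta$, and (C.4) gives $\theta\le2\vartheta\le1/2$. Consequently,
$$\frac{\gamma}{1-\theta}\le\frac{(1+\omega)(\gamma^*(n_o+q)+\vartheta)+2\omega\vartheta}{1-2\vartheta}.$$
For small $\vartheta$, this is at most $(1+\omega)\gamma^*(n_o+q)+\xi$ for all $q\le n_o$. Now (12) follows from (11).

**Step II: Two explanations of the same data.** Let the estimator satisfy (13). Fix $k\ge1$, $q\le n_o$, $z\in\mathbb R^n$, and $E\subset\mathbb Z_{[0,k-1]}$ with $w_L(E)\le n_o+q$. Put $R:=\max_{0\le j\le k}\|A^jz\|$ and $Y:=Y_{k,E}(z)$. We claim that there is $R_0>0$, independent of these choices, such that
$$R\le R_0\quad\Longrightarrow\quad\|A^kz\|\le\beta(R+Y,k)+\gamma_qY. \tag{D.1}$$

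List $E$ in increasing order. Put an element in $E_1$ if its position, modulo $n_o+q$, lies in $\{0,\dots,n_o-1\}$, and in $E_2$ otherwise. If $n_o+q=0$, all three sets are empty. The elements in one window have distinct positions modulo $n_o+q$, so $w_L(E_1)\le n_o$ and $w_L(E_2)\le q$.

Consider the prior $\bar x_0=0$ and the following data for $j<k$: $u_j=0$, $\tilde y_j=CA^jz$ on $E_1$, and $\tilde y_j=0$ elsewhere.

These data arise from the zero trajectory, with no noise and with outliers on $E_1$. Since $\beta(0,k)=0$, (13) forces $\bar x_k=0$.

They also arise from $x_j=A^jz$, with noise $-CA^jz$ outside $E$ and outliers $-CA^jz$ on $E_2$. From time $k$ on, continue this trajectory with a fixed stabilizing state feedback and uncorrupted measurements. It remains in the prescribed neighborhood if $R$ is at most a suitable $R_0$. Here $e_0\le R$, $\bar\epsilon=Y$ and $e_k=\|A^kz\|$, so (13) gives (D.1).

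**Step III: Necessity of $2n_o<d_L$.** For each $v\in\mathcal V$, with $r=r(v)$, the relation $A^pv=\alpha v$ gives a constant $c_v$ such that $c_v^{-1}r^j\le\|A^jv\|\le c_vr^j$ for all $j\ge0$. Hence, for each $k$, one of the real vectors $z_k\in\{\operatorname{Re}v,\operatorname{Im}v\}$ satisfies
$$\|A^kz_k\|\ge\frac{r^k}{\sqrt2c_v},\qquad\|A^jz_k\|\le c_vr^j\quad(j\ge0),\qquad\Sigma(z_k)\subset\Sigma(v). \tag{D.2}$$

Suppose that $d_L\le2n_o$, and choose $v$ with $w_L(\Sigma(v))\le2n_o$. Apply (D.1) with
$$q=n_o,\qquad z=R_0c_v^{-1}r^{-k}z_k,\qquad E=\Sigma(v)\cap\mathbb Z_{[0,k-1]}.$$
Since $r\ge1$, we have $R\le R_0$, and also $Y=0$. Thus $R_0/(\sqrt2c_v^2)\le\beta(R_0,k)$ for every $k$. This contradicts $\beta(R_0,k)\to0$.

**Step IV: The lower bound on the gain.** We now know that $m:=n_o+q<d_L$. Let $k\ge T_0$, and let $(z,E)$ be admissible in the definition of $b_k(m)$.

Applying (8) with horizon $T_0$ to $A^jz$ and the shifted set $E-j$ gives $\|A^jz\|\le c_0$ for $j\le k-T_0$. Hence
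$$\max_{0\le j\le k}\|A^jz\|\le c_1:=c_0\max_{0\le i\le T_0}\|A^i\|,$$
where $c_1$ does not depend on $k$.

Apply (D.1) to $\tau z$, with $\tau:=R_0/c_1$, and take the supremum over $(z,E)$. This gives
$$\tau b_k(m)\le\beta(R_0+\tau,k)+\gamma_q\tau.$$
Letting $k\to\infty$ yields $\gamma_q\ge\gamma^*(m)$. $\square$

## E Proof of Theorem 3

**Step I: Lower bound.** Choose $v$ attaining $\kappa$ in (5), and put $r:=r(v)$ and $\tau:=p\lfloor m/(p\delta(v))\rfloor$. For $T>\tau$, let $E:=\Sigma(v)\cap\mathbb Z_{[T-\tau,T-1]}$. Then $|E|=\delta(v)\tau\le m$.

The vector $z_T$ from (D.2) lies in $\Pi_u\mathbb R^n$ and has $Y_{T,E}(z_T)\le\|C\|c_vr^{T-\tau}$. Since $\tau\ge m/\delta(v)-p$,
$$b_T(m)\ge\frac{r^\tau}{\sqrt2c_v^2\|C\|}\ge\frac{r^{-p}\kappa^m}{\sqrt2c_v^2\|C\|}.$$
Letting $T\to\infty$ proves the first inequality in (14).

**Step II: One block.** For each unstable eigenvalue $\alpha$ of $A^p$, let $\delta_\alpha$ be the least value of $\delta(v)$ over its eigenvectors, and put $r_\alpha:=|\alpha|^{1/p}$. Then $\delta_\alpha\ge\delta$ and $r_\alpha^{1/\delta_\alpha}\le\kappa$. Choose a multiple $W$ of $p$ so large that
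$$\tilde\delta_\alpha:=\delta_\alpha-M/W>\delta'\quad\text{for all unstable }\alpha,\qquad r_\alpha^{1/\tilde\delta_\alpha}<\kappa'\quad\text{whenever }|\alpha|>1.$$

By Proposition 2, $\Pi_\alpha z\ne0$ implies $|\Sigma(z)\cap\mathbb Z_{[0,W-1]}|\ge\tilde\delta_\alpha W$. Hence there is $c_2$ such that
$$\|\Pi_\alpha z\|\le c_2Y_{W,E'}(z)\qquad\text{whenever }|E'|<\tilde\delta_\alpha W. \tag{E.1}$$

**Step III: Counting blocks.** Fix an unstable $\alpha$, a vector $z\in\mathbb R^n$, and $E\subset\mathbb Z_{[0,L-1]}$ with $|E|\le m\le\delta'L$. Put $Y:=Y_{L,E}(z)$.

Call $i\in\mathbb Z_{[1,\lfloor L/W\rfloor]}$ *good* if the block $\mathbb Z_{[L-iW,\,L-(i-1)W-1]}$ contains fewer than $\tilde\delta_\alpha W$ points of $E$. For good $i$, (E.1) gives
$$\|A^{L-iW}\Pi_\alpha z\|\le c_2Y. \tag{E.2}$$
At most $m/(\tilde\delta_\alpha W)$ indices are not good. Put $f:=\frac12\min_\alpha(1-\delta'/\tilde\delta_\alpha)>0$, and choose $L_0\ge nW/f$. For $L\ge L_0$, the number of good indices is at least
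$$2fL/W-1\ge fL/W\ge n.$$

**Step IV: The case $|\alpha|>1$.** The smallest good index satisfies $iW\le m/\tilde\delta_\alpha+W$. The Jordan form gives $\|A^{iW}\Pi_\alpha\|\le c_3(1+iW)^{n-1}r_\alpha^{iW}$. Since $r_\alpha^{1/\tilde\delta_\alpha}<\kappa'$, the polynomial factor can be absorbed, and (E.2) yields
$$\|A^L\Pi_\alpha z\|\le c_4(\kappa')^mY.$$

**Step V: The case $|\alpha|=1$.** On the range of $\Pi_\alpha$, the map $A$ is invertible and $\alpha A^{-p}$ is unipotent. Thus
$$\psi(i):=\alpha^{iW/p}A^{L-iW}\Pi_\alpha z=(\alpha A^{-p})^{iW/p}A^L\Pi_\alpha z$$
is a vector polynomial in $i$ of degree less than $n$. By (E.2), $\|\psi(i)\|\le c_2Y$ at every good index.

We can select $n$ good indices whose mutual distances are at least $\lfloor fL/(nW)\rfloor\ge fL/(2nW)$. They all lie in $[1,L/W]$. Lagrange interpolation at these indices gives
$$\|A^L\Pi_\alpha z\|=\|\psi(0)\|\le n(2n/f)^{n-1}c_2Y.$$

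**Step VI: Conclusion.** Summing over the unstable $\alpha$ gives
$$\|A^L\Pi_uz\|\le c(\kappa')^mY_{L,E}(z),$$
with $c$ independent of $L$ and $m$. If $\kappa=1$, only Step V occurs, so $\kappa'=1$ is allowed. This inequality gives the stated pair, and also $\gamma^*(m)\le b_L(m)\le c(\kappa')^m$. $\square$

## F Proof of Proposition 4

The formula for $\gamma_1$ in [14, Appendix C] gives $\gamma_1(L,3n_o)\ge(1+\sqrt\rho)p_0\Theta^{3n_o}$. The contraction hypothesis $\gamma_1(L,3n_o)\rho^{L/2}<1$ of [14, Corollary 1] therefore implies
$$(1+\sqrt\rho)\,p_0\Theta^{3n_o}\rho^{L/2}<1. \tag{F.1}$$

Let $E\subset\mathbb Z_{[0,t-1]}$, and put $f_j:=\eta^{-j}\|A^jz\|$. For $j\le t$, (15) gives
$$f_j\le p_0\|z\|+p_1t\eta^{-t}Y_{t,E}(z)+(\Theta-1)\sum_{i\in E,\ i<j}f_i.$$
The discrete Gronwall inequality then yields
$$\|A^tz\|\le\Theta^{|E|}\big(p_0\eta^t\|z\|+p_1tY_{t,E}(z)\big). \tag{F.2}$$

Taking $t=L$ gives an $(L,2n_o)$-pair with $a=p_0\Theta^{2n_o}\eta^L$. By (F.1) and $\eta<\rho$,
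$$a<\frac{\rho^{L/2}}{1+\sqrt\rho}\le\frac{\sqrt\rho}{1+\sqrt\rho}<\frac12.$$

Now let $v\in\mathcal V$. Apply (F.2) to its real and imaginary parts, with $E=\Sigma(v)\cap\mathbb Z_{[0,t-1]}$. Taking $t$-th roots and letting $t\to\infty$ gives $r(v)\le\eta\Theta^{\delta(v)}$.

Hence $\Theta\ge\kappa/\eta$ and $\Theta\ge\eta^{-1/\delta}$. Inserting the latter bound in (F.1) gives $\eta^{L/2-3n_o/\delta}<1$, that is, $n_o<\delta L/6\le d_L/6$. $\square$
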